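# Generalized variational inequalities with dual solutions: when is one element of each value enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized variational inequalities in $\mathbb R^n$, $n\ge2$, that have a dual solution and a continuous mapping with compact, possibly nonconvex, values. We ask which sets may occur as values if each evaluation returns only one arbitrary element. For a family of sets closed under similarities, including those of ratio zero, a convergent method exists if and only if every member contains the boundary of its convex hull.

We then study unconstrained Lipschitz problems in fixed dimension whose values are similar copies of one set $K$. If $K$ satisfies the boundary condition, accuracy $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ evaluations. Otherwise the order of the worst-case cost lies between $\varepsilon^{-(n-2)}$ and $\varepsilon^{-(n-1)}$. For finite $K$ of affine dimension $q\ge1$, the exponent is $n-1$ if $q\le\rho(n-1)+1$, where $\rho$ is the Radon–Hurwitz function. In the remaining case it is $n-2$, up to a logarithmic factor in the cost. All sets violating the boundary condition have exponent $n-1$ exactly when $n\in\{2,3,5,9\}$.

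*Keywords:* Generalized variational inequality, dual solution, nonconvex values, projection method, oracle complexity, vector fields on spheres.

*2020 MSC:* 90C33, 90C60, 57R25.

## 1. Introduction

Throughout, $n\ge2$, the set $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:C\rightrightarrows\mathbb R^n$. The generalized variational inequality GVI$(F,C)$ asks for $x\in C$ such that some $\xi\in F(x)$ satisfies
$$\langle\xi,y-x\rangle\ge0,\quad\forall y\in C.$$
Its solution set is written SOL$(F,C)$. A point $x^*\in C$ is a *dual solution*, or Minty solution, if
$$\langle\xi,y-x^*\rangle\ge0,\quad\forall y\in C,\ \forall\xi\in F(y).\tag{1.1}$$

A dual solution can replace monotonicity in the analysis of projection methods. For continuous single-valued mappings, Ye and He [15] obtained convergence of the whole sequence by keeping all separating halfspaces. For set-valued mappings, Iusem and Pérez [7] had observed that substituting an arbitrary element of $F(x)$ into a single-valued method may fail. Fang and He [5] allowed an arbitrary element at the current iterate, assuming convex values and that every solution is a dual solution. Zhu and Tang [16] kept this freedom and proved convergence under two assumptions only:

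**(H1)** a dual solution exists;

**(H2)** $F$ is continuous, with nonempty compact values.

Burachik and Díaz Millán [3] obtained a closely related result.

Thus in [16] the values need not be convex, and the element at the current iterate is arbitrary. However, the linesearch and the cut both optimize a linear function over an entire value of $F$. The difficulty of implementing such linesearches is noted in [3, Remark 3.2]. Konnov's combined relaxation methods [9, 10] work with single elements throughout, but they assume convex values.

On the quantitative side, Anagnostides, Farina, Sandholm and Zhang [2] solved single-valued Lipschitz problems under (H1) in time polynomial in $n$ and $\log(1/\varepsilon)$. Soleymani, Farina and Jaillet [13] obtained such an oracle bound for set-valued inclusions, given access to a resolvent.

This leaves a question that we have not found in the literature: *under (H1) and (H2), which nonconvex sets may occur as values if every evaluation returns just one arbitrary element?*

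For families of sets closed under similarities of nonnegative ratio, Theorem 4.4 gives a complete answer. The condition is $\partial\operatorname{conv}K\subseteq K$, which is strictly weaker than convexity. If one member of the family violates it, no method converges on all problems, even with randomization.

Section 5 treats unconstrained Lipschitz problems in fixed dimension whose values are copies of one set $K$. The cost is either polylogarithmic or at least of order $\varepsilon^{-\max\{1,n-2\}}$ (Theorem 5.2). For every finite $K$ we determine the exponent, which depends on the number of independent vector fields on the sphere $S^{n-2}$ (Theorem 5.5). For instance, in $\mathbb R^4$ the vertices of a triangle give exponent $3$, while those of a tetrahedron give exponent $2$.

## 2. Preliminaries

We write $B(x,R)$ for a closed ball, $e_1,\dots,e_n$ for the standard basis, and $\dim K$ for the dimension of the affine hull of $K$. For compact-valued mappings, continuity is equivalent to continuity in the Hausdorff metric. Lipschitz constants refer to that metric.

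**Definition 2.1.** Let $K\subset\mathbb R^n$ be nonempty and compact.

(i) A *copy* of $K$ is a set $b+\lambda UK$, where $b\in\mathbb R^n$, $\lambda\ge0$ and $U$ is orthogonal. The number $\lambda$ is its *ratio*.

(ii) $K$ is *boundary-complete* if $\partial\operatorname{conv}K\subseteq K$, the boundary being taken in $\mathbb R^n$.

Convex sets, boundaries of convex bodies, and convex bodies with interior cavities are boundary-complete. A circle in $\mathbb R^3$ is not, and neither is a finite set with at least two points.

**Definition 2.2.** A *selection method* knows $C$, but has access to $F$ only through queries to an unknown function $s$ with $s(x)\in F(x)$. After each query it announces an estimate. Queries and estimates are Borel functions of the previous answers and, for a randomized method, of a random seed. They are defined for all sequences of answers.

All methods constructed below are deterministic and work for every selection. All negative results hold for randomized methods and use Borel selections.

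**Definition 2.3.** Consider the $L$-Lipschitz mappings on $C=\mathbb R^n$ whose values are copies of $K$ and which have a dual solution in $B(0,R)$. Let $N_K$ be the least number of queries with which a selection method can output a point satisfying
$$\operatorname{dist}(0,F(x))\le\varepsilon$$
with probability at least $2/3$, for every such mapping and every Borel selection.

By scaling, $N_K$ depends on $L,R,\varepsilon$ only through $\kappa=LR/\varepsilon$. When studying $N_K(\kappa)$, we take $L=\varepsilon=1$ and $R=\kappa\ge2$. The symbols $O,\Omega,\Theta$ refer to $\kappa\to\infty$, with constants depending only on $n$ and $K$.

**Lemma 2.4** (cf. [3, Proposition 2.3]). *Assume (H2), and let $x^*$ be a dual solution. Then $\langle\xi,y-x^*\rangle\ge0$ for all $\xi\in F(x^*)$ and $y\in C$. In particular, if $C=\mathbb R^n$ and $F$ is $1$-Lipschitz, then*
$$\|\xi\|\le\|x-x^*\|,\quad\forall x\in\mathbb R^n,\ \forall\xi\in F(x).\tag{2.1}$$

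*Proof.* By lower semicontinuity, $\xi$ is a limit of elements $\xi_j\in F(x^*+(y-x^*)/j)$. Each satisfies $\langle\xi_j,y-x^*\rangle\ge0$ by (1.1). If $C=\mathbb R^n$, it follows that $F(x^*)=\{0\}$, which gives (2.1). □

This is why copies of ratio zero must be allowed.

**Lemma 2.5.** *Assume (H1) and (H2), and let all values of $F$ be boundary-complete. Then* SOL$(\operatorname{conv}F,C)=$ SOL$(F,C)$. *If $C=\mathbb R^n$, then also $\operatorname{dist}(0,\operatorname{conv}F(x))=\operatorname{dist}(0,F(x))$ for every $x$.*

*Proof.* Let $x^*$ be a dual solution, and let $g\in\operatorname{conv}F(x)$ satisfy $\langle g,y-x\rangle\ge0$ on $C$. If $x=x^*$, apply Lemma 2.4. Otherwise
$$\langle g,x-x^*\rangle\le0\le\langle\xi,x-x^*\rangle,\quad\forall\xi\in\operatorname{conv}F(x).$$
Thus $g$ minimizes a nonzero linear function over $\operatorname{conv}F(x)$. It is a boundary point, so $g\in F(x)$.

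For the second assertion, let $g$ be the point of least norm in $\operatorname{conv}F(x)$. If $g\ne0$, it is a boundary point. If $g=0$, apply the first assertion. □

**Lemma 2.6.** *If $K$ is not boundary-complete, then after replacing it by a copy of positive ratio we may assume*
$$K\subset\{\zeta:\zeta_1\ge0\},\qquad\pm e_n\in K,\qquad0\notin K.\tag{2.2}$$
*If $K$ is also finite, we may further assume that $\operatorname{span}(K\cup\{e_1\})$ has dimension $\max\{\dim K,2\}$.*

*Proof.* Take $g\in\partial\operatorname{conv}K\setminus K$ and a hyperplane $H$ supporting $\operatorname{conv}K$ at $g$. Then $g\in\operatorname{conv}(K\cap H)$, so the closed set $K\cap H$ is not convex. It therefore contains two points whose midpoint is outside $K$. A similarity sends these points to $\pm e_n$ and an inner normal of $H$ to the direction $e_1$.

For finite $K$, use two consecutive points of $K$ on an edge of the polytope $\operatorname{conv}K$. If $\dim K\ge2$, the normal can be chosen parallel to the affine hull of $K$. If $\dim K=1$, any normal to the edge will do. □

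We use the following classical results.

**Lemma 2.7** ([6, 8]). *Let $S\subset\mathbb R^n$ be a convex body.*

(i) *A halfspace whose boundary passes through the centroid of $S$ contains at most $2/3$ of the volume of $S$.*

(ii) *$S$ contains an ellipsoid whose dilation by the factor $n$ about its centre contains $S$. Hence, if all widths of $S$ exceed $\tau$, then $S$ contains a ball of radius $\tau/(2n)$.*

If $d$ is an odd multiple of $2^{4a+b}$, with $a\ge0$ and $0\le b\le3$, its *Radon–Hurwitz number* is $\rho(d)=8a+2^b$. One has $\rho(d)\le d$, with equality exactly for $d=1,2,4,8$.

**Theorem 2.8.**

(i) (Hurwitz, Radon [12]) *There are $d\times d$ matrices $B_1=I,B_2,\dots,B_{\rho(d)}$ such that $B_1v,\dots,B_{\rho(d)}v$ are orthonormal for every unit vector $v$.*

(ii) (Adams [1]) *The sphere $S^{d-1}$ has at most $\rho(d)-1$ continuous, pointwise linearly independent tangent vector fields.*

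## 3. Algorithms

The first algorithm is intended for boundary-complete values. For $x\in C$, put
$$\Phi_x(g)=\min_{y\in C}\Big\{\langle g,y-x\rangle+\tfrac12\|y-x\|^2\Big\}.$$
This function is concave and nonpositive. Its gradient is $P_C(x-g)-x$, which is $1$-Lipschitz in $g$. Here $P_C$ is the projection onto $C$.

**Algorithm 3.1.**

*Initialization:* Choose $x^0\in C$. Set $S_0=C$ and $\delta_0=1$.

*Iteration $k$:* Set $g=s(x^k)$.

(a) Compute $r=x^k-P_C(x^k-g)$. If $\|r\|\le\delta_k$, end the iteration with
$$S_{k+1}=S_k,\qquad x^{k+1}=x^k,\qquad\delta_{k+1}=\delta_k/2.$$

(b) Put $z=x^k-\delta_kr/\|r\|$ and $\xi=s(z)$. If $\langle\xi,r\rangle\ge\|r\|^2/2$, end the iteration with
$$S_{k+1}=S_k\cap\{v:\langle\xi,v-z\rangle\le0\},\qquad x^{k+1}=P_{S_{k+1}}(x^k),\qquad\delta_{k+1}=\delta_k.$$

(c) Replace $g$ by the maximizer of $\Phi_{x^k}$ on $[g,\xi]$ nearest to $g$, and return to (a).

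**Remark 3.2.** The inner loop is of the type used by Wolfe [14] and Konnov [9, 10]. The accumulation of halfspaces comes from [15, 16]. It is Lemma 2.5 that makes these tools applicable to nonconvex values.

**Lemma 3.3.** *Under (H1) and (H2), Algorithm 3.1 is well defined and each iteration is finite.*

*Proof.* The point $z$ lies between $x^k$ and $P_C(x^k-g)$, so it belongs to $C$. By (1.1), every $S_k$ contains all dual solutions.

Let $M\ge1$ bound the norms of the elements of $F(C\cap B(x^k,1))$. The projection inequality gives $\langle g,r\rangle\ge\|r\|^2$. Hence, whenever (c) is reached,
$$\langle\nabla\Phi_{x^k}(g),\xi-g\rangle=\langle g-\xi,r\rangle\ge\delta_k^2/2.$$
With $t=\delta_k^2/(8M^2)$, we obtain
$$\Phi_{x^k}(g+t(\xi-g))-\Phi_{x^k}(g)\ge\frac{t\delta_k^2}{2}-2M^2t^2=\frac{\delta_k^4}{32M^2}.$$
Since $\Phi_{x^k}\le0$, this happens only finitely often. □

The second algorithm is intended for finite values. For the rest of this section, we work in the normalized setting of Definition 2.3 and fix a dual solution $x^*\in B(0,\kappa)$. Every procedure in this setting **stops and outputs the query point as soon as an answer has norm at most $1$**.

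**Lemma 3.4.** *Let $0<\tau\le1$. Within $O(\log(\kappa/\tau))$ queries, one can either stop or find a hyperplane at distance at most $\tau$ from $x^*$.*

*Proof.* Start with $B(0,\kappa)$. Query the centroid $z$ of the current body and keep the part where $\langle s(z),v-z\rangle\le0$. This part contains $x^*$. By Lemma 2.7(i), after $O(\log(\kappa/\tau))$ steps the volume is less than that of a ball of radius $\tau/(2n)$. By Lemma 2.7(ii), some width is then at most $\tau$. □

After using Lemma 3.4, we choose orthonormal coordinates in which the hyperplane is $V=\{x_n=0\}$. The new origin is the projection of the old one. Put $d=n-1$, and let $\pi$ be the orthogonal projection onto $V$. Then
$$x^*=y^*+t^*e_n,\qquad y^*\in V,\qquad\|y^*\|\le\kappa,\qquad|t^*|\le\tau.\tag{3.1}$$
A *$\beta$-net* of a set is a subset that comes within distance $\beta$ of each of its points.

**Algorithm 3.5.**

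*Initialization:* Choose $\beta\in(0,1/40]$. Put $G=5n\kappa$ and $\eta=\beta/(2G)$. Apply Lemma 3.4 with $\tau=\eta/2$. Let $h_0\in[2\kappa,4\kappa)$ be a power of two, and let $D_0=[-h_0/2,h_0/2]^d\subset V$. Set $h=h_0$, $S=D_0$ and $\mathcal D=\{D_0\}$.

*Probing $y\in D_0$:* Query $\xi^\sigma=s(y+\sigma\eta e_n)$ for $\sigma=\pm1$. Call $y$ *vertical* if
$$\sigma\xi^\sigma_n>0\quad\text{and}\quad\|\pi\xi^\sigma\|\le\beta\tag{3.2}$$
for both signs. Otherwise take a sign for which (3.2) fails, put $\nu=\pi\xi^\sigma/\|\pi\xi^\sigma\|$, and replace $S$ by
$$S\cap\{v\in V:\langle\nu,v-y\rangle\le1\}.\tag{3.3}$$

*Iteration, while $h>1$:*

(a) For each cube $D\in\mathcal D$, probe a $\beta$-net of its boundary in $V$ consisting of $O((h/\beta)^{d-1})$ points.

(b) Discard each cube whose net points are all vertical, and each cube disjoint from $S$.

(c) Replace each remaining cube by its $2^d$ closed subcubes of side $h/2$, and halve $h$.

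*Final step:* Query a $1/2$-net, of size $O(1)$, of each cube in $\mathcal D$.

**Lemma 3.6.** *The cut (3.3) is well defined and retains $y^*$.*

*Proof.* Write $\xi=\xi^\sigma$. Since the algorithm has not stopped, (2.1) gives $1<\|\xi\|\le G$. By (1.1),
$$\langle\pi\xi,y^*-y\rangle\le\sigma\xi_n(\eta-\sigma t^*),\qquad\text{where }\ \eta/2\le\eta-\sigma t^*\le3\eta/2.$$
If $\sigma\xi_n<0$, the right side is negative, so $\pi\xi\ne0$ and $y^*$ is retained. If $\xi_n=0$, then $\pi\xi=\xi\ne0$ and the right side is zero. In the remaining case $\|\pi\xi\|>\beta$, and so $\langle\nu,y^*-y\rangle\le3G\eta/(2\beta)<1$. □

**Remark 3.7.** Scanning the boundaries of cubes is a known device for computing Brouwer fixed points [4]. There, a degree identifies a cube that contains a solution. Here, an obstruction to frame fields will show that certain cubes cannot contain $y^*$, and convexity of $S$ will bound the number of cubes left.

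## 4. Convergence analysis

**Theorem 4.1.** *Assume (H1) and (H2), and let all values of $F$ be boundary-complete. For every selection, the sequence generated by Algorithm 3.1 converges to a point of* SOL$(F,C)$.

*Proof.* For every $v$ in the nonempty set $S_\infty=\bigcap_kS_k$,
$$\|x^{k+1}-v\|^2\le\|x^k-v\|^2-\|x^{k+1}-x^k\|^2.$$
Thus the sequence is bounded. Since $x^k\in S_k$, each cluster point belongs to $S_\infty$. Taking $v$ to be such a point shows that the whole sequence converges, say to $\bar x$.

All answers are bounded in norm by some $M$. If iteration $k$ ends in (b), then
$$\|x^{k+1}-x^k\|\ge\frac{\langle\xi,x^k-z\rangle}{M}\ge\frac{\delta_k^2}{2M}.$$
Hence infinitely many iterations end in (a), and $\delta_k\to0$. At these iterations, the final vectors $g^k$ satisfy
$$g^k\in\operatorname{conv}F(C\cap B(x^k,\delta_k)),\qquad\|x^k-P_C(x^k-g^k)\|\le\delta_k.$$
By upper semicontinuity, a cluster point $\bar g$ of these vectors lies in $\operatorname{conv}F(\bar x)$. Moreover, $\bar x=P_C(\bar x-\bar g)$. Thus $\bar x\in$ SOL$(\operatorname{conv}F,C)$, and Lemma 2.5 applies. □

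All our negative results come from one construction. For unit vectors $v,u$ with $\langle v,u\rangle\ge0$, define
$$Q_{v,u}=(I-2uu^{\mathsf T})\Big(I-\frac{(v+u)(v+u)^{\mathsf T}}{1+\langle v,u\rangle}\Big).$$
This product of two reflections sends $v$ to $u$ and fixes every vector orthogonal to both. It is Lipschitz in $(v,u)$.

Let $K$ satisfy (2.2). Put $E=\operatorname{span}(K\cup\{e_1\})$ and $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. Call $j\in\{1,\dots,n-1\}$ *admissible* if there are linear isometries $A_v:E\to\mathbb R^n$, depending in a Lipschitz way on the unit vector $v\in V_j$, such that
$$A_ve_1=v,\qquad A_ve_n=e_n.$$

**Lemma 4.2.** *The number $1$ is admissible. If $n\ge3$, so is $n-2$. If $\dim E\le\rho(n-1)+1$, so is $n-1$.*

*Proof.* For $j=1$, use $\operatorname{diag}(\pm1,1,\dots,1)$. For $j=n-2$, first interchange $e_1$ and $e_{n-1}$, and then apply $Q_{e_{n-1},v}$. For $j=n-1$, take an orthonormal basis of $E\cap e_n^\perp$ beginning with $e_1$. Send its $i$th vector to the vector $B_iv$ of Theorem 2.8(i), and fix $e_n$. □

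Write $\hat x$ for the projection of $x$ onto $V_j$. Put $\sigma(x)=1$ if $x_n\ge0$, and $\sigma(x)=-1$ otherwise. For $\varphi:V_j\to[0,\infty)$, define
$$s_\varphi(x)=\varphi(\hat x)\,\sigma(x)\,e_n.$$

**Lemma 4.3.** *Let $K$ satisfy (2.2), and let $j$ be admissible. There are constants $c_0,L_0>0$ with the following property. For every continuous $\varphi:V_j\to[0,\infty)$ and every zero $t$ of $\varphi$, there is a continuous $F:\mathbb R^n\rightrightarrows\mathbb R^n$ such that:*

(i) *all values of $F$ are copies of $K$, and $s_\varphi$ is a selection;*

(ii) *$t$ is a dual solution;*

(iii) *$\operatorname{dist}(0,F(x))\ge c_0\varphi(\hat x)$ for all $x$;*

(iv) *$F$ is $L_0$-Lipschitz if $\varphi$ is $1$-Lipschitz.*

*Proof.* For unit vectors $v\in V_j$ and $u\in\mathbb R^n$ with $\langle v,u\rangle\ge0$, a sign $\sigma$, and $\zeta\in K$, put
$$H(v,u,\sigma,\zeta)=\sigma e_n+Q_{v,u}A_v(\zeta-\sigma e_n).$$
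The isometry $Q_{v,u}A_v$ sends $e_1$ to $u$. Therefore
$$\langle H,u\rangle=\sigma u_n+\zeta_1.\tag{4.1}$$
If $u_n=0$, it also fixes $e_n$, and so
$$H=Q_{v,u}A_v\zeta\ne0\quad\text{for either sign }\sigma.\tag{4.2}$$
By (4.1) and (4.2), $H$ does not vanish on the compact set of arguments with $\sigma u_n\ge0$. Let $c_0>0$ be the minimum of $\|H\|$ on that set.

For $\hat x\ne t$, take
$$v=\frac{\hat x-t}{\|\hat x-t\|},\qquad u=\frac{x-t}{\|x-t\|},\qquad f_{\zeta,\sigma}(x)=\varphi(\hat x)H(v,u,\sigma,\zeta).$$
Here $\langle v,u\rangle>0$. For $\hat x=t$, put $f_{\zeta,\sigma}(x)=0$. Since $H$ is bounded and uniformly continuous and $\varphi(t)=0$, these functions are equicontinuous at each point. By (4.2), $f_{\zeta,1}=f_{\zeta,-1}$ on $\{x_n=0\}$. Hence
$$F(x)=\{f_{\zeta,\sigma(x)}(x):\zeta\in K\}$$
is continuous. Its values are copies of $K$, and the choice $\zeta=\sigma(x)e_n$ gives $s_\varphi(x)$. This proves (i). Assertion (ii) follows from (4.1), and (iii) from the definition of $c_0$.

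For (iv), note that $\varphi(\hat x)\le\|\hat x-t\|$. If $\hat x,\hat y\ne t$, then passing from $x$ to $y$ changes each of $v,u$ by at most $2\|x-y\|/\|\hat x-t\|$. Since $H$ is bounded and Lipschitz in $(v,u)$, it follows that
$$\|f_{\zeta,\sigma}(x)-f_{\zeta,\sigma}(y)\|\le L_0\|x-y\|,$$
with $L_0$ independent of $\varphi,t,\zeta,\sigma$. The estimate extends to all $x,y$ by continuity. It is preserved by gluing along $\{x_n=0\}$. □

We can now answer the question of the introduction.

**Theorem 4.4.** *Let $\mathcal K$ be a nonempty family of nonempty compact subsets of $\mathbb R^n$, $n\ge2$, which contains all copies of its members. Consider the problems satisfying (H1) and (H2) whose values belong to $\mathcal K$. The following are equivalent.*

(a) *Every member of $\mathcal K$ is boundary-complete.*

(b) *For every $C$, some deterministic selection method converges to a solution for all these problems and all selections.*

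(c) *For $C=\mathbb R^n$, some randomized selection method converges almost surely to a solution for all these problems and all Borel selections.*

*Proof.* Theorem 4.1 gives (a)⇒(b), and (b)⇒(c) is immediate.

Suppose that (c) holds and (a) fails. Apply Lemmas 2.6 and 4.3 with $j=1$. For every continuous $\varphi:\mathbb R\to[0,\infty)$ having a zero, the first coordinates of the estimates produced against $s_\varphi$ then converge almost surely to a zero of $\varphi$. We show that this is impossible.

For each finite word $w$ in the letters $+,-$, we construct a positive continuous function $\varphi_w$ and two nondegenerate compact intervals $I_w^\pm$. They will satisfy $\varphi_w=2^{-l_\pm}$ on $I_w^\pm$, where $l_\pm$ counts the corresponding letter in $w$. For the empty word, take the constant function $1$ and the intervals $\pm[1,2]$.

Let $w$ have length $l$, and run the method against $s_{\varphi_w}$. Choose nondegenerate compact intervals $J_w^\pm\subset I_w^\pm$ such that
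$$\Pr\big(\text{one of the first $l$ queries has first coordinate in }J_w^+\cup J_w^-\big)\le2^{-l}.\tag{4.3}$$
This is possible because, for any family of disjoint intervals, the probabilities of being hit sum to at most $l$.

For a letter $\alpha$, choose a continuous $b:\mathbb R\to[0,1]$ which vanishes outside $J_w^\alpha$ and equals $1$ on its middle third. Put $\varphi_{w\alpha}=(1-b/2)\varphi_w$, and let $I_{w\alpha}^\pm$ be the middle thirds of $J_w^\pm$.

Let $\omega$ be an infinite word. The $i$th occurrence of either letter changes the function by at most $2^{-i}$. Hence the functions attached to the prefixes of $\omega$ converge uniformly to a continuous $\varphi_\omega\ge0$. Its zeros lie in $[-2,-1]\cup[1,2]$. It has a zero in $\alpha[1,2]$ exactly when $\alpha$ occurs infinitely often. In particular, it always has a zero.

Let $p_k(\omega)$ be the probability that the estimate after $k$ queries to $s_{\varphi_\omega}$ has positive first coordinate. If $w$ is a prefix of $\omega$, then $\varphi_\omega=\varphi_w$ outside $J_w^+\cup J_w^-$. By (4.3), two words with a common prefix of length $l\ge k$ give values of $p_k$ differing by at most $2^{-l}$. Thus $p_k$ is continuous on the Cantor space $\{+,-\}^{\mathbb N}$.

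By dominated convergence, $p_k$ has a pointwise limit $p$. It equals $1$ on the words that are eventually $+$, and $0$ on those that are eventually $-$. Both sets are dense, so $p$ is nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. □

**Remark 4.5.** The method of [16] converges on every problem used in this proof. Thus its access to whole values cannot be replaced by any procedure based on arbitrary elements.

## 5. Complexity analysis

In this section $C=\mathbb R^n$, and we use the normalization following Definition 2.3.

**Lemma 5.1.** *If $K$ satisfies (2.2) and $j$ is admissible, then $N_K(\kappa)=\Omega(\kappa^j)$.*

*Proof.* Lemma 4.3 allows us to use the classical packing argument of global optimization [11]. Put $M=2L_0/c_0$. Let $T$ be a maximal $2M$-separated subset of $V_j\cap B(0,\kappa)$. Comparing volumes gives $|T|\ge(\kappa/(2M))^j$.

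For $t\in T$, apply Lemma 4.3 to $\varphi(y)=\min\{\|y-t\|,M\}$, and divide the mapping by $L_0$. The resulting problem belongs to the class of Definition 2.3. Outside the cylinder
$$Z_t=\{x:\|\hat x-t\|<M\},$$
we have $\operatorname{dist}(0,F(x))\ge2$, and the selection equals $(M/L_0)\sigma(x)e_n$. The cylinders are pairwise disjoint.

Fix the seed of a method with $N$ queries, and run it against $x\mapsto(M/L_0)\sigma(x)e_n$. Its queries and output meet at most $N+1$ cylinders. For every other $t$, the run on problem $t$ is identical and fails. Averaging over the seed and a uniformly chosen $t$ gives $N+1\ge\frac23|T|$. □

**Theorem 5.2.** *Let $K\subset\mathbb R^n$ be nonempty and compact, with $n\ge2$.*

(i) *If $K$ is boundary-complete, then $N_K(\kappa)=O(\log^2\kappa)$.*

(ii) *Otherwise, $N_K(\kappa)=\Omega(\kappa^{\max\{1,n-2\}})$ and $N_K(\kappa)=O(\kappa^{n-1})$. If also $n\in\{2,3,5,9\}$, then $N_K(\kappa)=\Theta(\kappa^{n-1})$.*

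*Proof.* (i) We use two nested centre-of-gravity loops. As in [2], the outer cuts will preserve a ball around $x^*$.

The outer body is initially $B(0,\kappa+1)$. Let $x$ be its current centroid. The inner body is initially $B(0,1)$. At its centroid $w$, query $\xi=s(x-w/2)$, stopping if $\|\xi\|\le1$. Declare success if $\langle\xi,w\rangle\ge1/8$. Otherwise keep the part of the inner body where $\langle\xi,w'-w\rangle\ge0$, and repeat. By (2.1), all answers have norm at most $M=4\kappa$.

Suppose that $\operatorname{dist}(0,F(x))>1$. By Lemma 2.5, some unit vector $a$ has inner product greater than $1$ with every element of $F(x)$. All inner answers then satisfy $\langle\xi,a\rangle>1/2$. Consequently, the ball $B(a/2,1/(8M))$ survives every inner cut. By Lemma 2.7(i), success occurs within $\lceil3n\ln(8M)\rceil+1$ queries. If it does not occur by then, we may therefore output $x$.

After a success, (1.1) gives
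$$\langle\xi,x-x^*\rangle\ge\tfrac12\langle\xi,w\rangle\ge\tfrac1{16}.$$
Cut the outer body by $\langle\xi,v-x\rangle\le0$. The ball $B(x^*,1/(16M))$ survives, so there are $O(\log\kappa)$ outer steps.

(ii) The lower bounds follow from Lemmas 2.6, 4.2 and 5.1. For $n\in\{2,3,5,9\}$, we use $\dim E\le n=\rho(n-1)+1$.

For the upper bound, apply Lemma 3.4 with $\tau=1/2$. Then query a $1/2$-net of $V\cap B(0,\kappa)$ having $O(\kappa^{n-1})$ points. One of these is within distance $1$ of $x^*$. By (2.1), its answer has norm at most $1$. □

**Remark 5.3.** If linear functions can be maximized over the values, as in [16], then $O(\log\kappa)$ evaluations suffice for every $K$. Indeed, let $\xi\in F(x)$ have norm greater than $1$, and put $w=\xi/\|\xi\|$. The maximum of $\langle\cdot,w\rangle$ over $F(x-w/2)$ exceeds $1/2$, so the inner loop above is unnecessary.

The next lemma shows that, for finite sets, the restriction on $\dim E$ in Lemma 4.2 reflects an obstruction that an algorithm can exploit.

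**Lemma 5.4.** *Let $K\subset\mathbb R^n$ be finite, with $q=\dim K\ge\rho(n-1)+2$. There is $\beta=\beta(K)\in(0,1/40]$ with the following property. If, in Algorithm 3.5, all points of the boundary net of a cube $D$ are vertical and the algorithm has not stopped, then $y^*\notin D$.*

*Proof.* Since $q\le n$, $\rho(1)=1$ and $\rho(2)=2$, the hypothesis implies $d=n-1\ge3$. Normalize $K$ to contain $0$ and have diameter $1$. Put $W=\operatorname{span}K$ and
$$\mathcal A=\Big\{\frac{\zeta-\zeta'}{\|\zeta-\zeta'\|}:\zeta,\zeta'\in K,\ \zeta\ne\zeta'\Big\}.$$
For $a\in\mathcal A$, let $\Pi_a$ be the orthogonal projection of $W$ onto $W\cap a^\perp$. Choose $\gamma\in(0,1]$ such that distinct points of $\mathcal A$, and distinct points of each set $\Pi_aK$, are at least $\gamma$ apart. Set $\beta=\gamma/40$.

Suppose that $y^*\in D$. Let $\Sigma$ be the boundary of $D$ in $V$, and put $X(y)=F(y+t^*e_n)$ for $y\in\Sigma$.

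*Step 1: each $X(y)$ contains a nearly vertical pair.* Take a net point within distance $\beta$ of $y$. Its two query points are within $\beta+3\eta/2\le2\beta$ of $y+t^*e_n$. Their answers have norm greater than $1$ and satisfy (3.2). Since $F$ is $1$-Lipschitz, there are $p^\pm\in X(y)$ with
$$\|\pi p^\pm\|\le3\beta,\qquad\pm p_n^\pm\ge1-3\beta>\tfrac12.\tag{5.1}$$
Hence the ratio $\lambda(y)=\operatorname{diam}X(y)$ is at least $1$. Since $F(x^*)=\{0\}$, we have $y^*\notin\Sigma$. Thus
$$u(y)=\frac{y-y^*}{\|y-y^*\|}$$
is a homeomorphism from $\Sigma$ onto $S^{d-1}$. By (1.1),
$$\langle\pi p,u(y)\rangle\ge0,\quad\forall p\in X(y).\tag{5.2}$$

*Step 2: the points can be labelled continuously.* The mapping $X$ is continuous, and each value has exactly $m=|K|$ points. Its graph is therefore an $m$-sheeted covering of $\Sigma$. Since $d\ge3$, the space $\Sigma$ is simply connected. So $X(y)=\{p^1(y),\dots,p^m(y)\}$ for continuous functions $p^i$.

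The quotients $\|p^i-p^l\|/\lambda$ are continuous and take finitely many values, so they are constant. We can therefore enumerate $K=\{\zeta^1,\dots,\zeta^m\}$ so that
$$p^i(y)-p^l(y)=\lambda(y)U(y)(\zeta^i-\zeta^l),$$
where $U(y):W\to\mathbb R^n$ is a linear isometry depending continuously on $y$.

*Step 3: the nearly vertical pair always comes from the same line in $W$.* For a given $y$, write
$$\frac{p^+-p^-}{\|p^+-p^-\|}=U(y)a,\qquad a\in\mathcal A.$$
By (5.1), this vector has positive last coordinate and $\|\pi U(y)a\|\le6\beta$. Consequently,
$$\|U(y)a-e_n\|\le12\beta.\tag{5.3}$$
As $a$ ranges over $\mathcal A$, the closed subsets of $\Sigma$ defined by (5.3) cover $\Sigma$. They are disjoint because $24\beta<\gamma$. By connectedness, $a$ does not depend on $y$.

For $b\in W\cap a^\perp$, (5.3) gives $|\langle U(y)b,e_n\rangle|\le12\beta\|b\|$. Hence
$$\|\pi U(y)b\|\ge\tfrac12\|b\|.\tag{5.4}$$

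Put $c^l=\Pi_a\zeta^l$. If $p^+=p^i(y)$, then $c=c^i$ satisfies
$$\Big\|\frac{\pi p^l(y)}{\lambda(y)}-\pi U(y)(c^l-c)\Big\|\le9\beta,\qquad l=1,\dots,m.\tag{5.5}$$
Indeed, the vector inside the norm equals
$$\frac{\pi p^+}{\lambda(y)}+\langle\zeta^l-\zeta^i,a\rangle\,\pi U(y)a,$$
whose two terms have norms at most $3\beta$ and $6\beta$.

As $c$ ranges over $\Pi_aK$, the closed subsets of $\Sigma$ defined by (5.5) cover $\Sigma$. They are disjoint by (5.4), since $18\beta<\gamma/2$. Thus a single $c$ satisfies (5.5) on all of $\Sigma$.

*Step 4: construction of vector fields.* Since $q\ge2$, there is $l$ with $b^1:=c^l-c\ne0$. Extend $b^1$ to a basis $b^1,\dots,b^{q-1}$ of $W\cap a^\perp$. By (5.4), the vectors $\pi U(y)b^i$ are linearly independent in $V\cong\mathbb R^d$. Gram–Schmidt orthonormalization gives a continuous map $\Psi$ from $\Sigma$ to the Stiefel manifold of orthonormal $(q-1)$-frames in $\mathbb R^d$.

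By (5.2), (5.4) and (5.5),
$$\langle\pi U(y)b^1,u(y)\rangle\ge-9\beta,\qquad\|\pi U(y)b^1\|\ge20\beta.$$
So the first vector of $\Psi(y)$ is never $-u(y)$. Normalized linear interpolation is then a homotopy from this first vector to $u$.

The map taking a frame to its first vector is a fibre bundle over $S^{d-1}$, so the homotopy lifts, starting at $\Psi$. Compose the final lifted map with $u^{-1}$. This assigns continuously to each $v\in S^{d-1}$ an orthonormal frame beginning with $v$. Its other vectors form $q-2\ge\rho(d)$ independent tangent vector fields, contrary to Theorem 2.8(ii). □

**Theorem 5.5.** *Let $K\subset\mathbb R^n$ be finite, with $n\ge2$ and $q=\dim K\ge1$.*

(i) *If $q\le\rho(n-1)+1$, then $N_K(\kappa)=\Theta(\kappa^{n-1})$.*

(ii) *If $q\ge\rho(n-1)+2$, then $N_K(\kappa)=\Omega(\kappa^{n-2})$ and $N_K(\kappa)=O(\kappa^{n-2}\log\kappa)$. The upper bound is achieved by Algorithm 3.5 with $\beta=\beta(K)$.*

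*Proof.* (i) By Lemma 2.6, we may assume (2.2) and $\dim E=\max\{q,2\}\le\rho(n-1)+1$. Lemmas 4.2 and 5.1 give the lower bound. Theorem 5.2(ii) gives the upper bound.

(ii) The lower bound is in Theorem 5.2(ii). By Lemmas 3.6 and 5.4, Algorithm 3.5 never discards a cube containing $y^*$. If it reaches the final step, one of the net points is therefore within $1/2+\tau\le1$ of $x^*$. By (2.1), the algorithm stops with a correct output.

It remains to count queries. Let a cube $D$ of side $h$ survive step (b). It meets $S$, and it contains a point $y$ that produced a cut (3.3). Since $y+2\nu\notin S$, the connected set $D\cup[y,y+2\nu]$ meets the boundary $\partial S$ of $S$ in $V$. Thus every point of $D$ is within distance $\ell=\sqrt d\,h+2$ of $\partial S$.

The inner and outer parallel sets of $S$ at distances at most $\ell$ are convex and lie in a cube of side $h_0+2\ell$. Surface area is monotone under inclusion of convex sets. Integrating over the distance gives
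$$\operatorname{vol}_d\{v\in V:\operatorname{dist}(v,\partial S)\le\ell\}\le4d\ell(h_0+2\ell)^{d-1}=O(h\kappa^{d-1}).$$
The surviving cubes have disjoint interiors, so there are $O((\kappa/h)^{d-1})$ of them. Each has $2^d$ subcubes, and each subcube requires $O(h^{d-1})$ queries at the next level or in the final step.

Every level, including the first, therefore costs $O(\kappa^{d-1})=O(\kappa^{n-2})$ queries. There are $O(\log\kappa)$ levels, and the initialization costs $O(\log\kappa)$ queries. □

**Corollary 5.6.** *Let $n\ge2$. The relation $N_K(\kappa)=\Theta(\kappa^{n-1})$ holds for every nonempty compact $K\subset\mathbb R^n$ that is not boundary-complete if and only if $n\in\{2,3,5,9\}$.*

*Proof.* Sufficiency is part of Theorem 5.2(ii). In every other dimension, $\rho(n-1)\le n-2$. Theorem 5.5(ii) then applies to the vertex set of an $n$-simplex. □

**Example 5.7.** The table lists $\lim_{\kappa\to\infty}\log N_K(\kappa)/\log\kappa$ when $K$ is the vertex set of a simplex.

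| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\rho(n-1)$ | 2 | 1 | 4 | 1 | 2 | 1 | 8 | 1 |
| segment or triangle | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| tetrahedron | 2 | 2 | 4 | 4 | 6 | 6 | 8 | 8 |
| $n$-simplex | 2 | 2 | 4 | 4 | 5 | 6 | 8 | 8 |

Thus adding a point to $K$ can lower the exponent. The method need never see the additional point, but that point must move continuously and obey (1.1).

## 6. Concluding remarks

Under (H1) and (H2), convexity of the values is unnecessary when whole values are accessible [16]. When only arbitrary elements are accessible, the exact substitute for convexity, among families closed under taking copies, is boundary-completeness. For unconstrained Lipschitz problems whose values are copies of a finite set, the exponent of the cost depends only on $n$ and the affine dimension of that set.

Three quantitative questions remain open. We do not know whether the logarithm in Theorem 5.5(ii) is necessary. For infinite sets that are not boundary-complete and $n\notin\{2,3,5,9\}$, we have not excluded exponents strictly between $n-2$ and $n-1$. Finally, the upper bounds of Section 5 are proved only for $C=\mathbb R^n$, whereas Theorem 4.1 covers every closed convex feasible set.
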